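# Cancellation of Model and Discretization Errors in a Hierarchy of Stationary Gas Pipe Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for gas network optimization treat the model error and the discretization error of a pipe separately. We ask how far one can cancel the other. Consider a horizontal pipe with length $L$, diameter $D$, and friction factor $\lambda$, discretized by the implicit Euler method along the flow. The friction-only model is more accurate than the model with ram pressure, for all subsonic states, if and only if the stepsize is at least $2D/\lambda$. At the stepsize $4D/\lambda$, it gains two orders in the Mach number. We then determine the best accuracy on arbitrary grids with $n$ cells, for long pipes with bounded pressure ratio. For the detailed model it is of order $1/n$. For the friction-only model there is a threshold at $n=\lambda L/(4D)$: the best error is of order $1/n$ below it and $\exp(-\Theta(\sqrt{\lambda L/D}))$ above it.

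## 1. Introduction

Mehrmann, Schmidt, and Stolwijk [11] minimize the operation costs of a gas network using three stationary pipe models. The reference model contains friction, gravity, and ram pressure. The second model omits ram pressure, and the third also omits gravity. All three are discretized by the implicit Euler method. The error on a pipe is estimated by the sum of a model term and a discretization term, and an adaptive loop reduces these by switching models and refining grids. A similar splitting is used for instationary gas flow [4] and for district heating [3].

It is noted in [11] that the two omitted physical terms may balance each other in particular flow situations. We study another kind of balance. *Can a grid, chosen without knowing the pressures or the size of the flow, make the discretization error of the coarsest model reproduce the physics that this model omits? If so, how accurately?*

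Such grids exist. On equidistant grids, the ranking of the models is reversed as soon as the stepsize reaches $2D/\lambda$, which is about 200 m for a large transmission pipe (Theorem 1). On suitable non-equidistant grids, the errors cancel to an order in the Mach number that is proportional to $\sqrt{\lambda L/D}$. Up to a constant factor, no grid achieves a higher order (Theorem 2). The detailed model needs superpolynomially more cells to be equally accurate. With one additional constant factor, the construction also covers inclined pipes (Theorem 3).

The idea of matching a leading truncation error to a physical term is classical; Cunge's flood routing method [2] is a well-known example. Grids that make a low-order scheme exponentially accurate at the boundary were introduced for linear problems by Druskin and Knizhnerman [5]; see also [9]. There, the scheme is consistent with the target equation. Ours is nonlinear and converges to a different equation under uniform refinement. For gas pipes, the signs of discretization errors are used in [8] to bound the solution of a fixed model. Our existence proof adapts the topological argument of Bondarenko, Radchenko, and Viazovska [1] for spherical designs. The square root parallels Bernstein's theorem that equal-weight quadrature of degree $k$ needs on the order of $k^2$ nodes; see [10]. We are not aware of earlier work on the cancellation studied here.

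Section 2 recalls the models and defines the error. Equidistant grids are treated in Sect. 3 and optimal grids in Sect. 4. An example follows in Sect. 5, and Sect. 6 lists open questions.

## 2. Problem Description, Pipe Models, and Error Measure

### 2.1. Pipes

Let $A$ be the cross-sectional area of the pipe, $c$ the speed of sound, $g$ the gravitational acceleration, and $H$ the height of the outlet above the inlet. We take $\lambda$ and $c$ to be constant and orient the pipe along the mass flow $q>0$. With $s=cq/A$, the Mach number at pressure $p$ is $s/p$. The reference model of [11] is

$$
\Big(1-\frac{s^2}{p^2}\Big)\frac{\partial p}{\partial x}=-\frac{\lambda s^2}{2Dp}-\frac{gH}{c^2L}\,p .\tag{M$_1$}
$$

Model (M$_2$) replaces the bracket by $1$, and (M$_3$) also drops the last term. Except in Sect. 4.4 we assume $H=0$, so that these two models coincide. On a grid $0=x_0<\dots<x_n=L$, the implicit Euler method for (M$_1$) reads

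$$
\Big(1-\frac{s^2}{p_i^2}\Big)\frac{p_i-p_{i-1}}{x_i-x_{i-1}}=-\frac{\lambda s^2}{2Dp_i},\qquad i=1,\dots,n .
$$

For (M$_3$), the bracket is omitted. The grids in [11] are equidistant, whereas we allow arbitrary ones.

### 2.2. Dimensionless Form

We number the cells from the outlet and set

$$
T=\frac{\lambda L}{2D},\qquad t_j=\frac{\lambda(x_{n-j+1}-x_{n-j})}{2D},\qquad \tau_j=t_1+\dots+t_j,\qquad w_j=\frac{p_{n-j}^2}{s^2}.
$$

A *grid* is thus a finite sequence of positive steps with sum $T$. The state of the pipe is described by $w=w_0=M^{-2}>1$, where $M$ is the Mach number at the outlet. The two schemes become

$$
w_j=w_{j-1}\Big(1+\frac{t_j}{w_{j-1}-1}\Big)^2,\tag{D$_1$}
$$

$$
w_j=w_{j-1}\Big(1+\frac{t_j}{w_{j-1}}\Big)^2=w_{j-1}+2t_j+\frac{t_j^2}{w_{j-1}}.\tag{D$_3$}
$$

Let $F(w)=w-\ln w$. Integrating (M$_1$) shows that the exact inlet value $\hat w>1$ satisfies $F(\hat w)-F(w)=2T$. This first integral is well known; see [7, 13].

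### 2.3. The Error Measure

A pipe is coupled to the network only through its flow and its end pressures $p_{\rm in}$ and $p_{\rm out}$. We therefore measure the error in these quantities.

**Definition 1.** The *residual* and the *relative error* of (D$_\ell$), $\ell\in\{1,3\}$, are

$$
E_\ell(w)=F(w_n)-F(w)-2T,\qquad \delta_\ell(w)=\frac{E_\ell(w)}{2T}.
$$

The discrete end pressures are exact for (M$_1$) with the friction factor $(1+\delta_\ell)\lambda$, so $\delta_\ell$ is a backward error. It also measures the forward error. Since $1-M^2\le F'\le1$ on $[w,\infty)$, the exact inlet pressure $\hat p_{\rm in}$ satisfies

$$
\frac{p_{\rm in}^2-\hat p_{\rm in}^2}{\hat p_{\rm in}^2-p_{\rm out}^2}=\kappa\,\delta_\ell
\quad\text{for some }\kappa\in\big[1-M^2,(1-M^2)^{-1}\big].\tag{1}
$$

Positive pressure bounds in the optimization problem imply $p_{\rm in}/p_{\rm out}\le\Pi$ for some $\Pi>1$. Because $w_n\ge w+2T$, every feasible state satisfies $w\ge\gamma T$ with $\gamma=2/(\Pi^2-1)$. Conversely, $w\ge\gamma T\ge2$ bounds the exact pressure ratio by $\sqrt{1+4/\gamma}$. This motivates the following definition.

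**Definition 2.** For fixed $\gamma>0$ and $T\ge2/\gamma$, the *best error with $n$ cells* is

$$
e_\ell(n)=\inf\,\sup_{w\ge\gamma T}|\delta_\ell(w)|,
$$

where the infimum runs over all grids with at most $n$ cells.

**Lemma 1.** *Let $\phi(y)=2(y-\ln(1+y))$. Then $E_\ell=\sum_{j=1}^n d_\ell(t_j,w_{j-1})$, where*

$$
\begin{aligned}
d_1(t,w)&=wy^2+\phi(y), & y&=t/(w-1),\\
d_3(t,w)&=t(t-2)/w+\phi(y)=ty-2\ln(1+y), & y&=t/w .
\end{aligned}
$$

*For $y>0$ we have $\max\{0,y^2-\frac23y^3\}<\phi(y)<y^2$.*

*Proof.* The sum of the terms $F(w_j)-F(w_{j-1})-2t_j$ telescopes to $E_\ell$. Each term has the form $w(2y+y^2)-2\ln(1+y)-2t$, and inserting $y$ gives the formulas. The bounds on $\phi$ follow from Taylor's theorem. ∎

In $d_3$, the term $ty$ is the discretization error and $-2\ln(1+y)$ is the model error. They have opposite signs and, to leading order, the same dependence on the state.

## 3. Equidistant Grids

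**Theorem 1 (Reversal of the hierarchy).** *Consider an equidistant grid with stepsize $h$, and let $t=\lambda h/(2D)$.*

1. *The inequality $|\delta_3(w)|<\delta_1(w)$ holds for all $w>1$ if and only if $h\ge2D/\lambda$.*
2. *If $M_{\rm in}$ is the inlet Mach number computed by (D$_1$), then*
$$
|\delta_3|\le\Big|\frac t2-1\Big|M^2+\frac t2M^4,\qquad \delta_1>\frac t2M_{\rm in}^2 .
$$
3. *For $h=4D/\lambda$ we have $0<\delta_3<M^4$.*

*Proof.* Let $w_j^{(1)}$ and $w_j^{(3)}$ be the iterates of the two schemes. From a common value, a step of (D$_1$) gives a larger result than a step of (D$_3$). The map $w\mapsto(w+t)^2/w$ takes values in $[4t,\infty)$ and increases on $[t,\infty)$. By induction, $w_j^{(1)}>w_j^{(3)}$ for $j\ge1$. Hence $E_3<E_1$.

Lemma 1 gives $d_1>t\ln(1+y)$ and $d_3>(t-2)\ln(1+y)$, each with its own $y$. In both schemes, $2\ln(1+y)=\ln(w_j/w_{j-1})$. Summation yields

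$$
E_1+E_3>\frac t2\ln\frac{w_n^{(1)}}{w}+\frac{t-2}2\ln\frac{w_n^{(3)}}{w}>(t-1)\ln\frac{w_n^{(3)}}{w}.
$$

Thus $|E_3|<E_1$ if $t\ge1$. As $w\to\infty$, we have $wE_1\to nt^2$ and $wE_3\to nt(t-2)$. For $t<1$, the inequality therefore fails for large $w$.

The other statements follow from Lemma 1, using $w\le w_{j-1}\le w_n$ and $d_1(t,w)>t^2/w$. ∎

The two end cells can be used to cancel most of the remaining error.

**Proposition 1.** *The grid $(1,2,2,\dots,2,1+\sqrt2)$ satisfies $|\delta_3|\le\frac{5}{2T}M^4+3M^6$ for all $w>1$.*

*Proof.* The number $t_j(t_j-2)$ equals $-1$ for $j=1$, equals $1$ for $j=n$, and vanishes otherwise. Put $y_j=t_j/w_{j-1}$ and write $1/w_{n-1}-1/w_0$ as a telescoping sum. This gives

$$
E_3=\phi(y_n)+\sum_{j<n}\Big(\phi(y_j)-\frac{1-(1+y_j)^{-2}}{w_{j-1}}\Big).
$$

We have $2y-3y^2\le1-(1+y)^{-2}\le2y$. Together with Lemma 1, this shows that the $j$th summand differs from $t_j(t_j-2)/w_{j-1}^2$ by at most $6t_jM^6$. These main terms add up to $-M^4$, and $0<\phi(y_n)<6M^4$. Hence $|E_3|\le5M^4+6TM^6$. ∎

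## 4. Optimal Grids

We now determine how far the cancellation can be continued. Section 4.1 constructs good grids, and Sect. 4.2 proves a lower bound for all grids. The main theorem follows in Sect. 4.3. In the lemmas, $w_j$ denotes the iterates of (D$_3$). Complex logarithms and roots are principal values.

### 4.1. Construction of the Grids

Roughly speaking, $w_j\approx w+2\tau_j$. The residual is then close to a sum of simple poles with residues $t_j(t_j-2)$, whose signs we are free to choose. The terms $t_j^2/w_{j-1}$ shift these poles by a logarithmic amount. To absorb the shift, we define

$$
u_0=0,\qquad u_j=2\tau_j-\sum_{i=0}^{j-1}\frac{t_{i+1}^2}{u_{j-1}-u_i+63}.\tag{2}
$$

Note that $u_j$ depends only on $t_1,\dots,t_j$.

**Lemma 2.** *If all steps in (2) lie in $[1,3]$, then $1\le u_{j+1}-u_j\le7$.*

*Proof.* We use induction on $j$. By (2),

$$
u_{j+1}-u_j-2t_{j+1}=-\frac{t_{j+1}^2}{63}+\sum_{i<j}\frac{t_{i+1}^2(u_j-u_{j-1})}{(u_{j-1}-u_i+63)(u_j-u_i+63)}.
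$$

The first term on the right lies in $[-1/7,0]$. By the induction hypothesis, the sum is nonnegative and at most $63\sum_{m\ge0}\frac1{(m+63)(m+64)}=1$. ∎

We call a grid *regular* if $t_1,\dots,t_{n-1}\in[1,3]$ and $t_n\in(0,3]$. For such a grid and $w\in\mathbb C$, let

$$
U=u_{n-1},\qquad \rho=\operatorname{dist}(w,[-U,0]),\qquad r_j=|w+u_j|\quad(0\le j<n).
$$

Then $T/3\le n<T+1$. For $T\ge12$, it follows that $T/4\le U\le2T$.

**Lemma 3.** *Let $R_0=10^6$. There is an absolute constant $C_0$ such that, for every regular grid, $E_3$ extends holomorphically to $\{\rho>R_0\}\cup\{\infty\}$ and vanishes at $\infty$. Moreover, for $\rho>R_0$,*

$$
|w_j-w-u_j|\le r_j^{1/2}\qquad(0\le j<n),\tag{3}
$$

$$
\Big|E_3(w)-\sum_{j=1}^{n-1}\frac{t_j(t_j-2)}{w+u_{j-1}}\Big|\le C_0\,\rho^{-1/2}.\tag{4}
$$

*Proof.* The $u_i$ are at least $1$ apart. The $m$th smallest of the $r_i$ is therefore at least $\max\{\rho,(m-1)/2\}\ge(\rho+m)/4$. Consequently,

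$$
\sum_i r_i^{-3/2}\le16\rho^{-1/2},\qquad \sum_{i\in J}r_i^{-1}\le4\ln(1+|J|)\quad\text{for every index set }J.\tag{5}
$$

We prove (3) by induction. The case $j=0$ is trivial. If (3) holds for all $i<j$, then

$$
|w_i|\ge\frac{r_i}2,\qquad\Big|\frac1{w_i}-\frac1{w+u_i}\Big|\le2r_i^{-3/2}\tag{6}
$$

for these $i$. With $a_i=u_{j-1}-u_i+63$, equations (D$_3$) and (2) give

$$
w_j-w-u_j=\sum_{i<j}t_{i+1}^2\Big(\frac1{w_i}+\frac1{a_i}\Big).
$$

By (5) and (6), replacing $w_i$ with $w+u_i$ changes this sum by at most $9\cdot32\rho^{-1/2}$.

The number $z=w+u_i+a_i$ does not depend on $i$, and $|z|\le r_j+63\le2r_j$. If $a_i>4r_j$, then $r_i=|z-a_i|\ge a_i/2$, and so

$$
\Big|\frac1{w+u_i}+\frac1{a_i}\Big|=\frac{|z|}{r_ia_i}\le\frac{4r_j}{a_i^2}.
$$

The $a_i$ are at least $1$ apart, so these bounds add up to at most $2$. There are at most $4r_j$ remaining indices. For them, the sum of $1/r_i+1/a_i$ is at most $5\ln(1+4r_j)$. Since $r_j>10^6$, we obtain

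$$
|w_j-w-u_j|\le9\big(32\rho^{-1/2}+2+5\ln(1+4r_j)\big)\le r_j^{1/2}.
$$

This proves (3), and hence (6) for all $i<n$.

In particular, $y_j=t_j/w_{j-1}$ satisfies $|y_j|\le6/r_{j-1}\le1/2$. The formula of Lemma 1 therefore defines the holomorphic extension. Using $|\phi(y_j)|\le2|y_j|^2$ and (6), we find

$$
\Big|d_3(t_j,w_{j-1})-\frac{t_j(t_j-2)}{w+u_{j-1}}\Big|\le6r_{j-1}^{-3/2}+72r_{j-1}^{-2}.
$$

We sum over $j$ and apply (5). The pole term with $j=n$ has modulus at most $3/\rho$, and (4) follows. ∎

Next, we test (4) against polynomials. For an integer $k\ge1$, let $\Gamma$ be the positively oriented ellipse

$$
w(\zeta)=\frac U4\big(\zeta+\zeta^{-1}-2\big),\qquad|\zeta|=e^{1/k},
$$

with foci $-U$ and $0$. We write $\|P\|=\int_{-U}^0|P|$.

**Lemma 4.** *Consider a regular grid, and let $0<R\le U/(4k^2)$. Then $\rho\ge R$ on and outside $\Gamma$. Every real polynomial $P$ of degree less than $k$ satisfies*

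$$
\frac1{2\pi}\oint_\Gamma|P|\,|dw|\le\|P\|,\qquad \sum_{j=1}^{n-1}|P(-u_{j-1})|\ge\Big(\frac17-\frac\pi R\Big)\|P\| .
$$

*Proof.* On and outside $\Gamma$, the sum of the distances to the foci is at least $U\cosh(1/k)$. It is at most $2\rho+U$. Hence $\rho\ge U/(4k^2)$.

The function $\zeta^{-k}P(w(\zeta))\frac U4(\zeta-\zeta^{-1})$ is a polynomial in $1/\zeta$. By subharmonicity, the mean of its modulus over $|\zeta|=e^{1/k}$ is at most the mean over $|\zeta|=1$. The unit circle covers $[-U,0]$ twice. Thus $\oint_\Gamma|P||dw|\le2e\|P\|$, which gives the first inequality.

For $w\in\Gamma$ we have $\int_{-U}^0|w-x|^{-2}dx\le\pi/R$. Cauchy's formula and the first inequality then yield $\|P'\|\le\pi\|P\|/R$. On $[-u_j,-u_{j-1}]$, the function $|P|$ is bounded by $|P(-u_{j-1})|$ plus the integral of $|P'|$ over this interval. By Lemma 2,

$$
\|P\|\le7\sum_{j<n}|P(-u_{j-1})|+7\|P'\|,
$$

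and the second inequality follows. ∎

**Lemma 5.** *For every $\sigma\in(0,1]$ there is an $\alpha>0$ with the following property. If $k=\lfloor\alpha\sqrt T\rfloor\ge1$, then there is a regular grid with $|t_j-2|\le\sigma/2$ for $j<n$ such that $E_3(w)=O(w^{-k-1})$ as $w\to\infty$. For this grid,*

$$
|E_3(w)|\le e^2\,T\,(1+2w/T)^{-k-1}\tag{7}
$$

*holds for all real $w$ with $1+2w/T\ge e^{1/k}$.*

*Proof.* Choose $R>R_0$ so large that

$$
\frac\sigma2\Big(\frac17-\frac\pi R\Big)-C_0R^{-1/2}\ge\frac\sigma{16},
$$

and put $\alpha=1/(4\sqrt R)$. Then every regular grid satisfies $U/(4k^2)\ge R$.

Let $\mathcal P$ be the space of real polynomials of degree less than $k$, with the Euclidean inner product of the coefficients. Let $\chi(y)=\max\{-1,\min\{1,y\}\}$. Given $P\in\mathcal P$, we define steps recursively by (2) and

$$
t_j=2+\frac\sigma2\,\chi\big(P(-u_{j-1})\big),\qquad j=1,\dots,\lceil T\rceil .\tag{8}
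$$

Afterwards we cut the sequence at total length $T$. That is, we replace $t_j$ by $\min\{\tau_j,T\}-\min\{\tau_{j-1},T\}$. The resulting steps depend continuously on $P$, and the nonzero ones form a regular grid.

Expand the residual of this grid as $E_3=\sum_{i\ge0}\mu_iw^{-i-1}$. The $\mu_i$ are real polynomials in the steps and are unaffected by steps of length zero. Hence $\Psi(P)=\sum_{i<k}\mu_iw^i$ defines a continuous map $\Psi:\mathcal P\to\mathcal P$.

Fix $P$, and take $U$ and $\Gamma$ from its grid. We use (4), Lemma 4, $t_j\ge1$ for $j<n$, and $y\chi(y)\ge\max\{0,|y|-1\}$ to obtain

$$
\begin{aligned}
\langle\Psi(P),P\rangle&=\frac1{2\pi i}\oint_\Gamma E_3P\,dw\\
&\ge\sum_{j<n}t_j(t_j-2)P(-u_{j-1})-C_0R^{-1/2}\|P\|\\
&\ge\frac\sigma2\sum_{j<n}\big(|P(-u_{j-1})|-1\big)-C_0R^{-1/2}\|P\|\\
&\ge\frac\sigma{16}\|P\|-T\;\ge\;\frac\sigma{16}\int_{-1}^0|P|-T .
\end{aligned}
$$

The last expression is positive on a sufficiently large sphere in $\mathcal P$ centered at $0$. By a standard consequence of Brouwer's theorem, a continuous vector field with $\langle\Psi(P),P\rangle\ge0$ on such a sphere has a zero in the enclosed ball [6, Sect. 9.1]. The grid belonging to this zero has $\mu_0=\dots=\mu_{k-1}=0$.

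For this grid, (4) gives $|E_3|\le3T/R+1\le T$ on $\Gamma$. The function $\zeta^{k+1}E_3(w(\zeta))$ is holomorphic for $|\zeta|\ge e^{1/k}$, including at $\infty$. By the maximum principle, its modulus is at most $e^2T$ there. A real $w>0$ corresponds to a real $\zeta\ge1+4w/U\ge1+2w/T$. This proves (7). ∎

### 4.2. A Lower Bound for All Grids

We continue the scheme to imaginary pressures. There, every grid has a residual that varies by a fixed amount near one particular point. Harmonic measure transfers this defect back to the physical states.

**Lemma 6.** *Let $T\ge1$ and $\gamma>0$. Every grid, with any number of cells, satisfies*

$$
\varepsilon:=\sup_{w\ge\gamma T}|E_3(w)|\ge\exp\big(-52\sqrt{(2+\gamma)T}\big).
$$

*Proof.* We may assume $\varepsilon<1$. Let $B_t(v)=v-t/v$. Then $B_t(v)^2=f_t(v^2)$ with $f_t(Y)=(Y-t)^2/Y$. The map $f_t:[t,\infty)\to[0,\infty)$ is an increasing convex bijection. Its slope is less than $1$, and $Y-2t\le f_t(Y)\le Y-t$. Hence

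$$
V=f_{t_1}^{-1}\circ\dots\circ f_{t_n}^{-1}(0)\in[T,2T].
$$

On $\Omega=\mathbb C\setminus(-\infty,0]$, define

$$
v(z)=B_{t_n}\circ\dots\circ B_{t_1}\big(\sqrt{V+z}\big).
$$

For $z>0$, all iterates are positive. On this half-line, $v(z)^2$ is convex, has slope at most $1$, and tends to $0$ as $z\to0$. Therefore

$$
0<v(z)^2\le z,\qquad v(2z)^2\ge2v(z)^2\qquad(z>0).\tag{9}
$$

Each $B_t$ preserves the upper and the lower half-plane. Thus $v$ is a holomorphic map from $\Omega$ to $\Omega$. Put

$$
N(z)=2\ln v(z)-\ln(V+z),\qquad \tilde E(z)=-v(z)^2+V+z-2T-N(z).
$$

Let $w>0$, and let $z$ tend to $-V-w$ from above or below. Since $B_t(ix)=i(x+t/x)$, we get $v(z)\to\pm i\sqrt{w_n}$. It follows that $\tilde E(z)\to E_3(w)$.

Now let $\Lambda(z)=N(2z)-N(z)$ and

$$
G(z)=\tilde E(z)-\tilde E(2z)=v(2z)^2-v(z)^2-z+\Lambda(z).
$$

On both sides of the ray $z<-(2+\gamma)T$, the boundary values of $|G|$ are at most $2\varepsilon$. At $z=1/4$, on the other hand, (9) and $V\ge1$ give

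$$
\Lambda\ge\ln2-\ln\tfrac65>\tfrac12,\qquad G\ge\Lambda-\tfrac14\ge\tfrac12\Lambda .
$$

To obtain a bounded function, we divide $G$ by

$$
Q(z)=\big(1+\sqrt{v(z)}\big)^4\big(1+\sqrt{v(2z)}\big)^4\big(1+\sqrt z\big)^2\big(\Lambda(z)+11i\big).
$$

The square roots have positive real part, and $|1+a|\ge\max\{1,|a|\}$ whenever $\operatorname{Re}a\ge0$. For nonreal $z$, the numbers $v(z)$, $v(2z)$, $V+z$, and $V+2z$ all lie in the same half-plane as $z$. Hence $|\operatorname{Im}\Lambda|<3\pi$ on $\Omega$. This implies $|\Lambda+11i|\ge1$ and $|\Lambda|\le12|\Lambda+11i|$. Altogether,

$$
|G/Q|\le\min\{15,|G|\}\quad\text{on }\Omega .
$$

At $z=1/4$, (9) gives $|Q|\le16\cdot16\cdot\frac94\cdot23\Lambda$. Thus $|G/Q|\ge1/26496>15e^{-13}$ at this point.

We apply the two-constants theorem [12, Sect. 4.3]. It states the following for a holomorphic function on a half-plane whose modulus is at most $a$. If the upper limits of the modulus are at most $b\le a$ on a boundary set, then the modulus at an interior point is at most $a^{1-\omega}b^\omega$, where $\omega$ is the harmonic measure of that set at the point.

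The map $z\mapsto\sqrt z$ sends $\Omega$ to the right half-plane and $1/4$ to $1/2$. It sends the two sides of the ray to $\{ix:|x|>X\}$, where $X=\sqrt{(2+\gamma)T}$. Therefore

$$
\omega=\frac2\pi\arctan\frac1{2X}\ge\frac1{4X}.
$$

We obtain $15e^{-13}\le15^{1-\omega}(2\varepsilon)^\omega$, and hence $\varepsilon\ge e^{-13/\omega}\ge e^{-52X}$. ∎

### 4.3. The Main Theorem

**Theorem 2 (Best accuracy of both models).** *Let $\gamma>0$ and $\sigma\in(0,1)$. There are constants $K_1,K_2,T_0>0$ such that the following holds for all $T=\lambda L/(2D)\ge T_0$ and all $n\ge1$.*

1. *The detailed model satisfies $K_1/n\le e_1(n)\le K_2/n$.*
2. *If $n\le(1-\sigma)T/2$, then $K_1/n\le e_3(n)\le K_2/n$.*
3. *If $n\ge(1+\sigma)T/2$, then*
$$
\exp\big(-K_2\sqrt T\big)\le e_3(n)\le\exp\big(-K_1\sqrt T\big).
$$
4. *The largest $k$ for which some grid achieves $\delta_3=O(M^{2k})$ as $M\to0$ lies between $K_1\sqrt T$ and $K_2\sqrt T$.*

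*Proof.* A grid with at most $n$ cells has $\sum_jt_j^2\ge T^2/n$. We denote its last iterate by $w_{\rm in}$.

*Part 1.* Lemma 1 gives

$$
\delta_1>\frac{T}{2n\,w_{\rm in}}.\tag{10}
$$

Take $w=\gamma T\ge2$. If $\delta_1\le1$, then $(w_{\rm in}-w)/2\le F(w_{\rm in})-F(w)\le4T$. Hence $\delta_1\ge1/(2(\gamma+8)n)$, and this bound is trivial if $\delta_1>1$. Conversely, $d_1\le(w+1)y^2\le6t^2/w$ for $w\ge2$. The equidistant grid therefore has $\delta_1\le3/(\gamma n)$.

*Part 2.* The equidistant grid has $t>2$, so $0<d_3<t^2/w$. This gives $0<\delta_3\le1/(2\gamma n)$. For an arbitrary grid, take $w=\gamma'T$ with $\gamma'=\max\{\gamma,6/\sigma\}$. Then $w_{\rm in}\le w+3T$, and so $1/w_{\rm in}\ge(1-\sigma/2)/w$. Using $2T\le(1-\sigma)T^2/n$, we find

$$
E_3\ge\frac{T^2}{n\,w_{\rm in}}-\frac{2T}w\ge\frac{\sigma T^2}{2nw}.
$$

Thus $\delta_3\ge\sigma/(4\gamma'n)$.

*Part 3.* The grid of Lemma 5 has fewer than $1+T/(2-\sigma/2)$ cells. For large $T$, this is at most $(1+\sigma)T/2$, and (7) applies to all $w\ge\gamma T$. It gives $|\delta_3|\le4(1+2\gamma)^{-\alpha\sqrt T}$. The lower bound follows from Lemma 6.

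*Part 4.* The lower bound is contained in Lemma 5. For the upper bound, take any grid and complex $w$ with $|w|\ge8T$. Induction gives $|w_j-w|\le3\tau_j$, so $|w_j|\ge5T$. By Lemma 1, $\delta_3$ is holomorphic on this set, and $|\delta_3|\le1$ there. If $\delta_3=O(w^{-k})$, the Schwarz lemma yields $|\delta_3|\le2^{-k}$ for $w\ge16T$. Lemma 6 with $\gamma=16$ now gives $2^k\le2T\exp(52\sqrt{18T})$. ∎

In particular, (D$_1$) needs at least $K_1\exp(K_1\sqrt T)$ cells to reach the accuracy that (D$_3$) attains with slightly more than $T/2$ cells.

### 4.4. Inclined Pipes

The friction-only scheme can reproduce gravity and ram pressure together. For this, we adjust the total length of the steps and multiply the inlet pressure by the barometric factor, which adds one linear constraint.

**Theorem 3.** *Let $\gamma>0$. There are $K,T_0>0$ with the following property. If $T\ge T_0$ and $0<|gH/c^2|\le1/10$, then there are at most $2T$ positive steps, depending only on $T$ and $gH/c^2$, such that the iterates of (D$_3$) satisfy*

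$$
\big|e^{gH/c^2}s\sqrt{w_n}-\hat p_{\rm in}\big|\le e^{-K\sqrt T}\,p_{\rm out}\qquad\text{for all }w\ge\gamma T .
$$

*Proof.* Put $\theta=gH/(c^2T)$, $\nu=\theta/(1+\theta)$, and $\tau=\lambda(L-x)/(2D)$. In the variables

$$
W=e^{-2\theta\tau}p^2/s^2,\qquad\xi=(1-e^{-2\theta\tau})/(2\nu),
$$

model (M$_1$) becomes

$$
\frac{dW}{d\xi}=\frac{2W}{W-b(\xi)},\qquad b(\xi)=1-2\nu\xi,\qquad W(0)=w .
$$

Let $T'$ be the value of $\xi$ at the inlet. For large $T$ we have $0.9T\le T'\le1.2T$, and $3/4\le b\le5/4$ on $[0,T']$. The function $I(\xi,W)=(b(\xi)+\theta W)W^{-\nu}$ is a first integral, because

$$
\partial_\xi I=-2\nu W^{-\nu},\qquad\partial_WI=\nu W^{-\nu}(1-b/W).
$$

For a regular grid of total length $T'$, we define the residual

$$
E(w)=\frac{w^\nu}{\nu}\big(I(T',w_n)-I(0,w)\big)=\sum_{j=1}^n\Big(\frac{w_{j-1}}w\Big)^{-\nu}\Delta_j .
$$

With $y_j=t_j/w_{j-1}$ and $b_j=b(\tau_{j-1})$, the local terms are

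$$
\Delta_j=\frac{(b_j-2\nu t_j)(1+y_j)^{-2\nu}-b_j}{\nu}+(1+\theta)w_{j-1}\big((1+y_j)^{2-2\nu}-1\big).
$$

For $\rho>R_0$, we read $(w_j/w)^{-\nu}$ as $\prod_{i\le j}(1+y_i)^{-2\nu}$. This extends $E$ holomorphically, with $E(\infty)=0$. Taylor expansion and $(1+\theta)(1-\nu)=1$ give

$$
\Delta_j=(t_j-2b_j+2\nu t_j)\,y_j+O(|y_j|^2).
$$

Here and below, the implied constants are absolute.

Let $S=\sum_{i<n}1/r_i$. Then $S\le n/\rho$. By (5) and the Cauchy–Schwarz inequality, we also have $S^2\le16n/\rho$. Since $|\nu|n=O(1)$, both $|\nu|S$ and $|\nu|S^2$ are $O(1/\rho)$. Moreover, (6) gives $(w_j/w)^{-\nu}=1+O(|\nu|S)$ and $\sum_j|\Delta_j|=O(S)$. As in Lemma 3, it follows that

$$
E(w)=\sum_{j<n}\frac{t_j(t_j-2b_j)}{w+u_{j-1}}+O(\rho^{-1/2}).
$$

We now repeat the proof of Lemma 5 with this estimate in place of (4), with $\sigma=1$, and with total length $T'$. The rule (8) is replaced by

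$$
t_j=2b(\min\{\tau_{j-1},T'\})+\tfrac12\chi\big(P(-u_{j-1})\big)\in[1,3].
$$

The Laurent coefficients of $E$ are again real, continuous in the steps, and unaffected by zero steps. Hence the argument applies unchanged and yields (7) for $E$, with $T'$ in place of $T$.

Finally, for $w\ge\gamma T$ and large $T$, both $w_n$ and $W(T')$ lie in $[w,w+4T']$. On this interval, $\nu^{-1}w^\nu\partial_WI(T',\cdot)\ge1/2$. Thus $|w_n-W(T')|\le2|E|$. The pressure error is therefore at most $e^{1/10}p_{\rm out}|E|/w$, and the claim follows. ∎

### 4.5. Remarks

*Networks.* Consider the discretized optimization problem of [11] with horizontal pipes $a$ that satisfy $q_a\ge0$, have pressure ratios at most $\Pi$, and have $T_a\ge T_0$. Use (D$_3$) and the grid of Lemma 5 on every pipe. All pipe constraints are then quadratic equations after clearing denominators. The flows and nodal pressures of every feasible point are exactly feasible for the reference problem, once each $\lambda_a$ is changed by a relative amount of at most $\exp(-K_1\sqrt{T_a})$. The same grids serve all supplies and demands with these flow directions. This is a backward error statement and does not by itself bound the change in the optimal cost.

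*Error estimators.* The estimator of [11] compares (D$_1$) at stepsize $2h$ with (D$_1$) at stepsize $4h$. On the lower levels, it adds the distance from (D$_1$) at stepsize $2h$ to the current model. As $M\to0$, Lemma 1 gives $wE_1\to tT$ and $wE_3\to(t-2)T$. To leading order and in a common unit, switching from level 3 to level 1 thus lowers the estimator from $3t+2$ to $2t$, while the true error changes from $|t-2|$ to $t$. The estimator remains an upper bound. For $h>2D/\lambda$, however, it reports an improvement when the error increases.

*Orientation and friction.* If the pipe is oriented against the flow, the local residual of (D$_3$) is $-t^2/w+2\ln(1-t/w)$, where $w>t$ is the upstream value. Both terms are negative, so the flow direction must be known for the errors to cancel. If the friction factor differs by a relative amount $\beta$ from the value used to set $h=4D/\lambda$, Theorem 1 still gives $|\delta_3|\le|\beta|M^2+(1+\beta)M^4$.

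*Scope.* Theorems 2 and 3 concern end pressures only. They are asymptotic, and the $T_0$ obtained from our proofs is far beyond the length of real pipes. Theorem 1 and Proposition 1 have no such size restriction. Since (M$_1$) has a closed first integral, our results describe the discretized hierarchy and do not claim to give the cheapest way of evaluating (M$_1$).

## 5. An Example

Let $L=40$ km, $D=1$ m, $\lambda=0.01$, $p_{\rm out}=50$ bar, and $M=0.02$. Then $T=200$, $w=2500$, and $\hat p_{\rm in}\approx53.853$ bar. The stepsize $4D/\lambda=400$ m gives 100 cells. The first row of the table follows from the exact solutions. The other two are bounds from Theorem 1 and (1).

| Model | Relative error $\delta$ | Error in $p_{\rm in}$ (bar) |
|---|---|---|
| (M$_3$), solved exactly | $-3.7\cdot10^{-4}$ | $-1.4\cdot10^{-3}$ |
| (D$_1$), 100 cells | $>3.4\cdot10^{-4}$ | $>1.2\cdot10^{-3}$ |
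| (D$_3$), 100 cells | in $(0,\,1.6\cdot10^{-7})$ | in $(0,\,6\cdot10^{-7})$ |

Of the three, only the discretized friction-only model has an error below the tolerance of $10^{-4}$ bar used in [11]. By (10), the detailed model needs more than $2\cdot10^5$ cells, on any grid, to be equally accurate. The grid of Proposition 1 with 100 cells fits a pipe of length 39.88 km and gives $|\delta_3|\le2.2\cdot10^{-9}$.

## 6. Conclusion

The discretization error of the coarsest pipe model can replace the ram pressure term, uniformly in the state of the pipe. On equidistant grids, this reverses the model hierarchy from the stepsize $2D/\lambda$ on. On optimal grids, the error drops to $\exp(-\Theta(\sqrt{\lambda L/D}))$ once the number of cells exceeds $\lambda L/(4D)$ by any fixed fraction, and further cells cannot improve this order.

The sharp constant in the exponent and the width of the transition at $n=\lambda L/(4D)$ remain open. It would also be useful to develop signed error estimators with which an adaptive method can exploit the cancellation, and to study non-ideal equations of state.
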